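# A staircase detection boundary for dense signals in Gaussian graphical models with unbounded covariance spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to test, from $n$ observations, that a $p_1\times p_1$ block of a $p\times p$ Gaussian precision matrix is diagonal. As in Qiu and Guo (2024), dimensions grow polynomially, rows have $O(n^\nu)$ nonzero entries with $\nu<1/2$, and the variances and the norm of the precision matrix are bounded. The largest covariance eigenvalue is unrestricted. Those authors showed that the detection boundary for normal means carries over to sufficiently sparse signals. We show that it does not carry over to dense signals, with $d=n^\delta$ signals per row on average and $0<\delta<\nu$. For $p_1\gtrsim n^2$ and $p\gtrsim p_1^{3/2}$, we prove a lower bound on the detectable signal size that climbs through
$$n^{-1/2}d^{-1/2},\quad n^{-1/2}d^{-1/4},\quad n^{-1/2}d^{-1/6},\ \ldots$$
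as $p_1$ passes $n^2,n^4,\ldots$. All sizes are up to factors $n^{o(1)}$. A test based on harmonic tensors attains this whole staircase when each tested variable has boundedly many neighbours outside the block. Without that restriction, it attains the bound on explicit parameter intervals.

**Keywords:** dense signal, detection boundary, minimax, moment matching, nuisance parameter, precision matrix

## 1 Introduction

The zeros of a Gaussian precision matrix record conditional independence. To test that one block of the matrix is diagonal, one must adjust for all variables outside the block. In high dimensions this adjustment is imperfect, and it is natural to ask how much power it costs.

For a single entry the cost is well understood. Liu (2013) and Ren et al. (2015) obtained root-$n$ inference when the row sparsity $s$ is below $\sqrt n$ by logarithmic factors. Ren et al. (2015) also showed that such a condition is necessary.

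For global hypotheses, Xia et al. (2015) studied a maximum test, and Xia et al. (2018) studied an $L_2$ test for sub-matrices. In covariance testing without nuisance variables, Cai and Ma (2013) found the Frobenius separation rate $(p/n)^{1/2}$ for bounded $p/n$, and Chen et al. (2023) studied the sharp boundary for sparse signals.

The closest work is Qiu and Guo (2024). They considered a growing block with fewer than one signal per row on average. For sufficiently sparse signals, they proved that the minimax boundary is the one for normal means (Ingster, 1997; Donoho & Jin, 2004), whatever the polynomial size of the block. Two features of their analysis motivate this article. They use thresholding to escape the estimation errors that accumulate in an $L_2$ statistic. They also point out that they need no upper bound on the largest eigenvalue of the covariance matrix $\Sigma$.

We show that these two features are connected, and that together they limit any extension of the theory to dense signals. When $\lambda_{\max}(\Sigma)$ is unrestricted, error accumulation in a large block affects every test. A null graph of bounded degree can imitate the sum of squares of the signals once $p_1$ is sufficiently far above $n^2$. Beyond $n^4$ it can also imitate the sum of fourth powers, and so on. Each lost moment moves the boundary by one step. To our knowledge this phenomenon is new. It contrasts with graph recovery, whose sample complexity does not depend on the condition number (Misra et al., 2020).

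Our first contribution is the lower bound. It uses moment matching, in the tradition of Lepski et al. (1999) and Cai and Low (2011); see Kania et al. (2025) for its use with imprecise null hypotheses. Here the null hypothesis is exact, and the matching moments must be produced by nuisance variables that are fully observed.

Our second contribution is a test that matches the bound in the cases listed in Corollary 1. Sums of higher powers were used by He et al. (2021), and harmonic statistics go back to Giné (1975). The additional step here is to measure the distance from a harmonic statistic to a convex set of possible nuisance effects.

Section 2 states the problem and Section 3 gives the lower bound. Section 4 constructs the test, whose size and power are treated in Sections 5 and 6. Section 7 discusses what remains open. All proofs are in the appendices.

## 2 Hypotheses and examples

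We observe $n$ independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, with precision matrix $\Omega=(\omega_{ij})$. An unknown mean can be removed at the cost of one observation. The variables are divided into *targets* $\mathcal A_1$ and *nuisance variables* $\mathcal A_2$, of sizes $p_1$ and $p_2$. The null hypothesis is
$$H_0:\ \omega_{ij}=0\quad\text{for all distinct } i,j\in\mathcal A_1. \tag{2.1}$$
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive constants that depend only on fixed parameters.

**Condition 1.** $n\asymp p^\xi$, $p_1\asymp p^\gamma$ and $p_2\asymp p$, where $\xi>0$ and $\gamma\in(0,1]$.

Put $\kappa=\gamma/(2\xi)$, so that $p_1\asymp n^{2\kappa}$. Fix $M>1$ and $0\le\nu_0\le\nu<1/2$. Let $\mathcal G$ be the class of precision matrices for which

- $\max_j\sigma_{jj}\le M$ and $\lambda_{\min}(\Sigma)\ge 1/M$;
- every row has at most $s=Mn^\nu$ nonzero entries;
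- every target has at most $s_0=Mn^{\nu_0}$ neighbours in $\mathcal A_2$.

When $\nu_0=\nu$ the last requirement is void, and $\mathcal G$ is given by Conditions 2 and 3 of Qiu and Guo (2024).

Let $q=p_1(p_1-1)/2$, and let $\mathcal U_0$ be the part of $\mathcal G$ satisfying (2.1). For $\beta<1/2$ and $r>0$, define
$$\mathcal U(\beta,r)=\{\Omega\in\mathcal G:\ |\omega_{ij}|\ge n^{-(1+r)/2}\text{ for at least }q^{1-\beta}\text{ pairs } i<j \text{ in }\mathcal A_1\}.$$
A larger $r$ means a weaker signal. The required number of signals per row is of order $n^\delta$, where
$$\delta=2\kappa(1-2\beta).$$

**Condition 2.** $0<\delta<\nu$.

The alternative class is eventually empty if $\delta>\nu$. Apart from endpoints, Condition 2 therefore covers all dense signals that row sparsity permits.

The risk of a test is its maximal type I error over $\mathcal U_0$ plus its maximal type II error over $\mathcal U(\beta,r)$. We call $r$ *detectable* if the minimax risk tends to 0, and *undetectable* if it tends to 1. The benchmark is $r=\delta$, where the sum of squared signals is of order $p_1/n$. This is the boundary for $q$ normal means with unknown signs.

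Two examples supply the ingredients of the lower bound.

**Example 1** (A nearly critical Markov field). A Gaussian free field with a small mass on an expander has bounded degree and bounded variances, yet its sites share a common factor. The following lemma makes this precise.

**Lemma 1.** For every $M>1$ and all large $k$, there is a $k\times k$ correlation matrix $\Gamma$ such that $\Gamma^{-1}$ has at most $C$ nonzero entries per row and $\|\Gamma^{-1}\|\le(1+M)/2$. Moreover, for each fixed $j\ge1$,
$$g_j:=\sum_{w\ne w'}\Gamma_{ww'}^{2j}\asymp k^2 .$$

**Example 2** (Weak attachment to a field). Attach $k$ targets to distinct sites of such a field, with regression coefficients $\pm n^{-1/2}$. Hypothesis (2.1) still holds, and each target has one neighbour. However, these targets acquire marginal correlations $\rho_{ii'}$ of order $1/n$. In a typical one of their rows, $\sum_{i'\ne i}(\sqrt n\rho_{ii'})^{2j}$ is of order $kn^{-j}$.

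## 3 Minimax detection boundary

With $x_+=\max(x,0)$, define
$$\mathrm{SB}(\delta,\kappa,\nu_0)=\max_{j=1,2,\ldots}\ \frac{\delta-\{\kappa-j(1-2\nu_0)\}_+}{j}. \tag{3.1}$$
For $\nu_0=0$ this equals $\delta$ when $\kappa\le1$. For each integer $J\ge2$,
$$\mathrm{SB}(\delta,\kappa,0)=\begin{cases}\dfrac{\delta-(\kappa-J+1)}{J-1}, & J-1\le\kappa\le J-1+\delta/J,\\[2mm] \delta/J, & J-1+\delta/J\le\kappa\le J.\end{cases}$$
As a function of $\kappa$, it is a staircase with flat parts $\delta,\delta/2,\delta/3,\ldots$ joined by short linear pieces.

**Theorem 1.** Assume Conditions 1 and 2 and $\beta>3/8$; the last inequality is automatic when $\kappa\ge1$. Let $\kappa_0=\min\{\kappa,1/(3\xi)\}$, which equals $\kappa$ when $\gamma\le2/3$. For every $\nu_0\in[0,\nu]$, each
$$r>\mathrm{SB}(\delta,\kappa_0,0)$$
is undetectable. This remains true if the null class is restricted to graphs whose degree is at most a constant depending on $M$.

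In particular, no test attains the benchmark when $\kappa_0>1$. This holds for arbitrarily small $\nu>0$, far below the $\sqrt n$ sparsity barrier for a single entry.

Example 2 explains the formula. The signal contributes $n^{\delta-jr}$ per row to the sum of standardized $2j$th powers, and the sampling error per row is of order one. A group of up to $\sqrt{p_1}$ weakly attached targets can be hidden among the others. Such groups contribute up to $n^{\kappa-j}$ per row under the null. The $2j$th moment is therefore informative only if $\delta-jr>(\kappa-j)_+$.

A proof must also rule out statistics that involve more than two targets or that use the observed fields. We do so by matching moments jointly in the size of a group and the strength of its attachment.

## 4 Harmonic projection test

Split the sample into halves. In Sections 4 and 5 and Appendix B, $n$ denotes the size of each half, which affects only constants. Put $L=\log p$ and $\lambda=L/\sqrt n$.

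**Step 1.** Let $\widehat\Sigma$ be the second-moment matrix of the first half. Following Cai et al. (2011), let $\widehat w_j$ solve
$$\min\|w\|_1\quad\text{subject to}\quad\|\widehat\Sigma w-e_j\|_\infty\le\lambda. \tag{4.1}$$
Set $\widehat\Omega=(\widehat w_1,\ldots,\widehat w_p)$. Apply the correction of Janková and van de Geer (2017) to obtain
$$\widetilde\Omega=\widehat\Omega+\widehat\Omega^{\mathrm T}-\widehat\Omega^{\mathrm T}\widehat\Sigma\widehat\Omega .$$
For $j\in\mathcal A_1$, let $w_j$ solve (4.1) with the coordinates in $\mathcal A_1\setminus\{j\}$ constrained to be zero. Reject $H_0$ if any of these programs is infeasible, or if
$$\max_{i\ne j\in\mathcal A_1}|\widetilde\omega_{ij}|>2\lambda\qquad\text{or}\qquad\max_{j\in\mathcal A_1}\|w_j-\widehat w_j\|_1>128Ms_0\lambda .$$

**Step 2.** Let $\mathbb X$ be the $n\times p$ data matrix of the second half, and let $Z=(Z_l)_{l\in\mathcal A_2}$ be its nuisance columns. Put $z_l=Z_l/\sqrt n$, and form the residuals $R_j=\mathbb Xw_j$ for $j\in\mathcal A_1$.

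Fix $J\ge1$ and let $m=2J$. Let $\Pi$ be the orthogonal projection of $(\mathbb R^n)^{\otimes m}$ onto the space $\mathcal H$ of symmetric traceless tensors, and put $\psi(x)=\Pi x^{\otimes m}$. The coordinates of $\psi$ are harmonic polynomials. Hence
$$\mathbb E\,\psi(v+\sigma\varepsilon)=\psi(v)\qquad\text{for }\varepsilon\sim N(0,I_n), \tag{4.2}$$
whatever the value of $\sigma$. Define
$$\mathcal K=p_1(s_0L^2)^m\operatorname{conv}\{\pm\Pi(z_{l_1}\otimes\cdots\otimes z_{l_m}):l_1,\ldots,l_m\in\mathcal A_2\},$$
$$\mathcal T_J=\min_{K\in\mathcal K}\Big\|\sum_{j\in\mathcal A_1}\psi(R_j)-K\Big\|^2-\sum_{j\in\mathcal A_1}\|\psi(R_j)\|^2 .$$
Reject $H_0$ if $\mathcal T_J>p_1n^JL$ for some $J\le\lceil\kappa/(1-2\nu_0)\rceil$.

The test does not use $\beta$ or $r$. It requires only convex programs of size polynomial in $p$.

## 5 Asymptotics under the null hypothesis

The next lemma describes the residuals under both hypotheses. For a target $j$, let
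$$a_j=\sqrt n\sum_{i\in\mathcal A_1\setminus\{j\}}|\omega_{ij}|,\qquad t_j=s_0L+a_j .$$

**Lemma 2.** Assume Condition 1. There is an event, determined by the first half and $Z$, whose probability tends to one uniformly over $\mathcal G$ and on which the following holds. Step 1 does not reject if $H_0$ is true. Whenever Step 1 does not reject:

(i) $|\omega_{ij}|\le4\lambda$ for distinct targets. Given the first half and $Z$, we have $R_j=v_j+\eta_j$, where $v_j$ is fixed and the matrix $(\eta_j)$ has independent $N(0,(c_{ij}))$ rows. Moreover $\|(c_{ij})\|\le C$, $c_{jj}\asymp1$, and for $1\le b\le\infty$,
$$\|(c_{ij})_{i\in\mathcal A_1\setminus\{j\}}\|_b\asymp\|(\omega_{ij})_{i\in\mathcal A_1\setminus\{j\}}\|_b .$$

(ii) $\|z_l\|\le C$, $|\langle v_j,z_l\rangle|\le CL$ and $\|v_j\|^2\le CLt_j=o(\sqrt n)$ for all $j$ and $l$.

(iii) Under $H_0$, $v_j=\sum_lb_{lj}z_l$ with $\sum_l|b_{lj}|\le s_0L^2$.

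By (4.2) and part (iii), the conditional mean of $\sum_j\psi(R_j)$ lies in $\mathcal K$ under $H_0$. The minimization in $\mathcal T_J$ thus removes the accumulated error without estimating its individual terms.

**Theorem 2.** Under Condition 1, the size of the test tends to zero uniformly over $\mathcal U_0$.

## 6 Power analysis

**Theorem 3.** Assume Conditions 1 and 2 and $\kappa\ge1/2$. If $r<\mathrm{SB}(\delta,\kappa,\nu_0)$, the power of the test tends to one uniformly over $\mathcal U(\beta,r)$.

We call $r^*$ the minimax boundary if every $r<r^*$ is detectable and every $r>r^*$ is undetectable. Evaluating (3.1) in Theorems 1 to 3 gives the following.

**Corollary 1.** Assume Conditions 1 and 2, $\kappa\ge1$ and $\gamma\le2/3$.

(a) If $\nu_0=0$, the minimax boundary is $\mathrm{SB}(\delta,\kappa,0)$.

(b) If $\nu_0=\nu$, the minimax boundary is $\delta/J$ whenever an integer $J\ge2$ satisfies
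$$J-1+\delta/J\le\kappa\le J(1-2\nu).$$

(c) If $\nu_0=\nu$, every $r<\delta/\lceil\kappa/(1-2\nu)\rceil$ is detectable, and every $r>\delta/\lfloor\kappa\rfloor$ is undetectable.

For example, take $\nu_0=\nu=0.1$, $p_1\asymp n^3$ and $p\asymp n^5$. With $d=n^\delta$ signals per row, the critical signal size is $n^{-1/2}d^{-1/4}$, against the benchmark $n^{-1/2}d^{-1/2}$. Part (c) shows that the exponent gained by pooling weak signals decays like $\delta/\kappa$.

The staircase is caused by the unrestricted largest eigenvalue, as an elementary comparison shows.

**Proposition 1.** Assume Conditions 1 and 2, $\kappa\ge1$ and $2\nu+\nu_0<1$. If $\lambda_{\max}(\Sigma)\le M$ is added to the definition of $\mathcal G$, the minimax boundary is $\delta$.

## 7 Discussion

A bound on $\lambda_{\max}(\Sigma)$ is unnecessary for the sparse signals of Qiu and Guo (2024). For dense signals in large blocks, its absence changes the polynomial rate of detection.

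Several questions remain. For fixed $\nu_0=\nu>0$, Corollary 1(b) covers parts of finitely many steps. Elsewhere, part (c) determines the exponent only up to a factor depending on $\nu$. When $\gamma>2/3$, our construction is limited by the number of available fields, and we do not know whether Theorem 1 is sharp. We have not studied constants or logarithmic factors on the boundary. Finally, the test serves to prove attainability, and a practical version would need further work.

## Appendix A: Proof of the lower bound

Standard facts on Hermite expansions and hypercontractivity can be found in Janson (1997).

### A.1 Proof of Lemma 1

Fix a small $\zeta>0$. By Friedman (2008), for all large $k$ there is a regular multigraph on $k$ vertices, of degree depending only on $\zeta$, whose transition matrix $Q_0$ has all eigenvalues but one in $[-\zeta,\zeta]$.

Put $Q=\{1+(\zeta k)^{-1}\}I-Q_0$. Then $Q^{-1}$ has eigenvalue $\zeta k$ on constant vectors, and its other eigenvalues are at most $(1-\zeta)^{-1}$. Its diagonal entries are therefore at most $b=\zeta+(1-\zeta)^{-1}$.

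Let $\Gamma$ be the correlation matrix of $Q^{-1}$. Its inverse has the support of $Q$ and norm at most $b\{1+\zeta+o(1)\}$. This is below $(1+M)/2$ for small $\zeta$. Also $\|\Gamma\|_F\ge\|\Gamma\|\ge\zeta k/b$, so $g_1\ge ck^2$. Jensen's inequality gives the claim for every $j$. ∎

### A.2 Notation and two kinds of moves

Let $J$ be the smallest integer with $Jr>\delta$. For $1\le j<J$, the assumption on $r$ gives $0\le\delta-jr<(\kappa_0-j)_+$. Hence, for some $\epsilon>0$,
$$\delta+j(1-r)+3J\epsilon<\kappa_0\qquad(1\le j<J). \tag{A.1}$$
It also follows that $\kappa_0>1$ if $J\ge2$. Set
$$\theta=n^{-(1+r)/2},\quad d=\lceil n^\delta\log n\rceil,\quad D=d^2,\quad k=\lfloor\min(p_1^{1/2},p_2^{1/3})\rfloor\asymp n^{\kappa_0}.$$
Both $d^2/n$ and $D^2/p_1$ tend to zero polynomially, the latter because $\beta>3/8$.

Let the nuisance variables consist of $T=\lfloor p_2/k\rfloor\ge k^2$ independent *fields*, each with law $N(0,\Gamma)$. Any leftover nuisance variables, and initially all targets, are independent standard normal. We modify this model by *moves*. Each move reserves targets, and possibly a field, uniformly at random among those not yet reserved.

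**A nuisance move** has parameters $(t,u)\in[0,1]^2$. It reserves one field and an ordered list of $k$ targets, one for each site. Independently with probability $t$, the target assigned to site $w$ becomes
$$\pm(u/n)^{1/2}Z_w+(1-u/n)^{1/2}\varepsilon .$$
Here the sign is uniform and $\varepsilon$ is independent standard normal noise. The selections and signs are part of the parameter, so they are the same in all $n$ observations.

**A signal move** reserves $D$ targets. Let $W$ be a symmetric $D\times D$ matrix with zero diagonal. Its upper entries are independent, equal to $\pm1$ with probability $1/(2d)$ each, and zero otherwise. Condition on the event that

- all degrees lie in $[d/2,2d]$;
- any two vertices have at most $\log n$ common neighbours;
- $\|W\|\le\sqrt d\log n$.

This event has probability tending to one, by binomial tail bounds and the matrix Bernstein inequality (Tropp, 2012). The conditional law is invariant under permutations and sign changes of the vertices.

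Give the reserved targets covariance $I+A$, the correlation matrix of $(I-\theta W)^{-1}$. The diagonal of $(I-\theta W)^{-1}$ lies in $[1,1+Cd\theta^2]$. The new precision block therefore has the graph of $W$, and its nonzero off-diagonal entries have modulus at least $\theta$.

The off-diagonal entries of $W^2$ are at most $\log n$ in modulus. For $l\ge3$, all entries of $W^l$ are then at most $2(2d)^{l-2}\log n$ in modulus. Since $d\theta\to0$, the Neumann series gives
$$\max_{i,i'}|A_{ii'}-\theta W_{ii'}|\le C\theta^2\log n,\qquad\|A\|\le C\theta\sqrt d\log n,\qquad\max_i\sum_{i'}|A_{ii'}|\le Cd\theta. \tag{A.2}$$
Consequently, with $C$ independent of $j$,
$$b_j:=\mathbb E\sum_{i\ne i'}A_{ii'}^{2j}\le CDd(2\theta)^{2j}. \tag{A.3}$$

In Sections A.3 and A.4 we consider one move acting on $P\ge p_1/2$ free targets and at least $T/2$ free fields. Write $x_1,\ldots,x_P\in\mathbb R^n$ for the data columns of these targets. Likelihood ratios and $L^b$ norms refer to the law of the free data when no move is made.

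Let $\phi_e(x,y)=\sum_{|\alpha|=e}H_\alpha(x)H_\alpha(y)$, where the $H_\alpha$ are the orthonormal Hermite polynomials on $\mathbb R^n$. By Mehler's formula, $\sum_e\rho^e\phi_e(x,y)$ is the density of $N(\rho y,(1-\rho^2)I_n)$ relative to $N(0,I_n)$. Define
$$\Phi_j=\frac1{P(P-1)}\sum_{i<i'}\phi_{2j}(x_i,x_{i'}).$$
There are at most $n^{2j}$ multi-indices of degree $2j$, so $\|\Phi_j\|_{L^2}\le n^j/P$.

### A.3 The likelihood ratio of a signal move

**Lemma A.1.** The likelihood ratio $\mathcal L_{\rm sig}$ of a signal move satisfies
$$\Big\|\mathcal L_{\rm sig}-1-\sum_{1\le j<J}b_j\Phi_j\Big\|_{L^2}=o(D/p_1).$$

*Proof.* Let $f_v$ be the likelihood ratio of $v$ columns of the block, averaged over $W$. Its top Hoeffding component is
$$h_v=\sum_{S\subseteq[v]}(-1)^{v-|S|}f_{|S|}(x_S).$$
All variances equal one, so $h_1=0$. Averaging over the position of the block gives the orthogonal expansion
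$$\mathcal L_{\rm sig}=1+\sum_{v=2}^D\frac{\binom Dv}{\binom Pv}\sum_{|S|=v}h_v(x_S).$$
The term of order $v$ has norm at most
$$(D^2/P)^{v/2}\|h_v\|_{L^2}. \tag{A.4}$$

*Order two.* By Mehler's formula and sign invariance, this term is $\sum_{j\ge1}b_j\Phi_j$. By (A.3), its part with $j\ge J$ has norm at most $C(D/P)dn^{-Jr}=o(D/p_1)$.

*A bound for every order.* Let $A_v$ and $A_v'$ be the leading $v\times v$ blocks of two independent copies of $A$. Gaussian integration gives
$$\|h_v\|_{L^2}^2\le\|f_v\|_{L^2}^2=\mathbb E\det(I-A_vA_v')^{-n/2}.$$
Expanding the logarithm and using (A.2), we obtain
$$-\frac n2\log\det(I-A_vA'_v)\le n\theta^2\sum_{i<i'\le v}W_{ii'}W'_{ii'}+Cvn\big(d\theta^3\log n+d^2\theta^4\log^4n\big).$$
The last term is $o(v)$. Removing the conditioning on $W$ and $W'$ costs a factor of at most 2. Since $n\theta^2\le1$ and $v\le d^2$,
$$\|h_v\|_{L^2}^2\le2e^v(1+d^{-2})^{v^2/2}\le C^v. \tag{A.5}$$

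*A bound for fixed $v\ge3$.* For symmetric $v\times v$ matrices $B,B'$ with zero diagonal, let
$$F(B,B')=\sum_{S\subseteq[v]}(-1)^{v-|S|}\det(I-B_SB'_S/n)^{-n/2}.$$
For real arguments, Möbius inversion identifies $F$ as the inner product of the top Hoeffding components for the covariances $I+B/\sqrt n$ and $I+B'/\sqrt n$. It vanishes if $B$ has at most one nonzero upper entry, because some column is then independent of the rest. The same holds for $B'$.

As a function of the upper entries, $F$ is holomorphic and bounded by a constant $C_v$ on the complex unit polydisc. Its Taylor coefficients are therefore bounded by $C_v$. Each of its monomials contains two distinct upper entries of $B$ and two of $B'$. When all entries have modulus at most $1/2$, it follows that
$$|F(B,B')|\le C_v'\,\pi(B)\pi(B'),\qquad\pi(B)=\sum_{e\ne e'}|B_eB_{e'}|,$$
where $e,e'$ range over upper positions.

For $B=\sqrt nA_v$, (A.2) gives $|B_e|\le\min(1/2,\,|W_e|+1/d)$. Thus $\mathbb E\pi(B)=O(d^{-2})$. Since $\|h_v\|_{L^2}^2=\mathbb EF(B,B')$ for independent copies $B,B'$,
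$$\|h_v\|_{L^2}=O(1/D). \tag{A.6}$$

Finally, choose a large constant $V_0$. By (A.4) and (A.5), the orders $v>V_0$ contribute $o(1/p_1)$. By (A.4) and (A.6), the orders $3\le v\le V_0$ contribute $O(D^2/P^{3/2})=o(D/p_1)$. ∎

### A.4 Imitating a signal move

Let $\mathcal L_{t,u}$ be the likelihood ratio of a nuisance move.

**Lemma A.2.** There is a finitely supported signed measure $\tau$ on $[0,1]^2$, not depending on the numbers of free targets and fields, such that
$$\Big\|\int(\mathcal L_{t,u}-1)\,d\tau-\sum_{1\le j<J}b_j\Phi_j\Big\|_{L^1}=o(D/p_1).$$
Its total variation satisfies $|\tau|=o(D/k)$ and $|\tau|=o(1)$.

*Proof.* If $J=1$, take $\tau=0$. Suppose that $J\ge2$, so that $\kappa_0>1$ and $D\le k$.

The ratio $\mathcal L_{t,u}$ is the average, over the free fields, of
$$\ell_{t,u}=\mathbb E_\iota\prod_{w=1}^k\Big\{1+t\sum_{e\ge1}(u/n)^e\phi_{2e}(x_{\iota(w)},y_w)\Big\}.$$
Here $y_1,\ldots,y_k\in\mathbb R^n$ are the data columns of the field, and $\iota:[k]\to[P]$ is a uniform injection. Expanding the product gives $\ell_{t,u}=1+\sum_{1\le v\le e}t^vu^e\Psi_{v,e}$, where $\Psi_{v,e}=0$ for $v>k$, and otherwise
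$$\Psi_{v,e}=\frac{n^{-e}}{P(P-1)\cdots(P-v+1)}\sum_{i_1<\cdots<i_v}\ \sum_{\substack{w_1,\ldots,w_v\\ \text{distinct}}}\ \sum_{\substack{e_1+\cdots+e_v=e\\ e_a\ge1}}\ \prod_{a=1}^v\phi_{2e_a}(x_{i_a},y_{w_a}).$$
Given the field, these terms are orthogonal.

Put $\Lambda=2\exp(2\max_w\|y_w\|^2/n)$. By chi-squared tail bounds, $\Lambda\le2\exp(4)$ outside an event of probability $\exp(-cn)$, and each fixed moment of $\Lambda$ is bounded. Mehler's formula on the diagonal, with $\rho=2/n$, gives
$$n^{-2e}\,\mathbb E_x\phi_{2e}(x,y_w)^2=n^{-2e}\phi_{2e}(y_w,y_w)\le4^{-e}\Lambda .$$
Use orthogonality in $(i_a)$ and $(e_a)$, and the triangle inequality in $(w_a)$. There are at most $2^e$ compositions of $e$, so
$$\mathbb E_x\Psi_{v,e}^2\le2^{-e}\,\frac{(2k^2\Lambda/P)^v}{v!}. \tag{A.7}$$

Fix an integer $V>\max(2J,2\kappa/\epsilon)$. The part of $\ell_{t,u}$ with $e>V$ has $L^1$ norm at most
$$Cu^V+C\exp(-cn). \tag{A.8}$$
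Indeed, when $\Lambda\le2\exp(4)$ we sum (A.7), using $k^2\le2P$. On the complementary event, the conditional $L^1$ norm is at most $2+C\Lambda^{V/2}$, because $\ell_{t,u}$ is a density in $x$.

Next we integrate over the field. For all degrees $a,a'$,
$$\mathbb E_y\{\phi_a(x,y_w)\phi_{a'}(x',y_{w'})\}=\mathbb I(a=a')\,\Gamma_{ww'}^a\,\phi_a(x,x').$$
Therefore $\mathbb E_y\Psi_{2,2j}=n^{-2j}g_j\Phi_j$. At least $k^2/2$ independent fields are free. By (A.7), the average $\overline\Psi_{2,2j}$ over these fields satisfies
$$\|\overline\Psi_{2,2j}-n^{-2j}g_j\Phi_j\|_{L^2}\le Ck/p_1 . \tag{A.9}$$

For $1\le j<J$, put $\alpha_j=n^{2j}b_j/g_j$. Lemma 1, (A.1) and (A.3) give
$$\alpha_j\le CDd\,n^{j(1-r)}/k^2\le C(D/k)n^{-3J\epsilon}.$$
Choose $\tau$ on the grid $\{(a/V,\,n^{-\epsilon}a'/V):0\le a,a'\le V\}$ so that, for $0\le v,e\le V$,
$$\int t^vu^e\,d\tau=\begin{cases}\alpha_j,&(v,e)=(2,2j)\text{ with }1\le j<J,\\0,&\text{otherwise.}\end{cases}$$
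After rescaling $u$, the matrix of this linear system is the tensor product of two fixed invertible Vandermonde matrices. A solution thus exists, and $|\tau|\le C\max_j\alpha_jn^{2j\epsilon}=o(D/k)$.

The terms with $e\le V$ integrate exactly to $\sum_{j<J}\alpha_j\overline\Psi_{2,2j}$. By (A.9), this is within $o(D/p_1)$ of $\sum_{j<J}b_j\Phi_j$. By (A.8), the remaining terms contribute $o(1/p_1)$. ∎

### A.5 Proof of Theorem 1

Let $\tau=\tau_+-\tau_-$ be the Jordan decomposition. Define two laws for a move.

- Under $\pi_0$, make a nuisance move according to the sub-probability $\tau_+/2$, and otherwise do nothing.
- Under $\pi_1$, make a signal move with probability $1/2$, make a nuisance move according to $\tau_-/2$, and otherwise do nothing.

Their likelihood ratios differ by
$$\frac12\Big\{\mathcal L_{\rm sig}-1-\int(\mathcal L_{t,u}-1)\,d\tau\Big\}. \tag{A.10}$$
By Lemmas A.1 and A.2, this has $L^1$ norm $o(D/p_1)$, uniformly whenever at least half of the targets and fields are free.

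For $b=0,1$, prior $b$ consists of $N=\lfloor p_1/(4D)\rfloor$ moves whose types are drawn independently from $\pi_b$. If a list of moves needs more targets or fields than exist, set $\Omega=I$.

We compare the priors by the usual hybrid argument, replacing one draw from $\pi_0$ by one from $\pi_1$ at a time. In every intermediate list, signal moves reserve at most $p_1/4$ targets. The number of nuisance moves is dominated by a binomial variable with mean $N|\tau|=o(p_1/k)$. Since $T\gtrsim p_1/k\ge\sqrt{p_1}$, at least half of the targets and fields remain free, except with probability $\exp(-c\sqrt{p_1})$.

The reserved lists are uniform and disjoint, so the move being replaced may be performed last. Condition on the other moves. Their data have the same law in the two hybrids and are independent of the free data. By (A.10), each replacement changes the law of the whole sample by $o(D/p_1)$ in total variation. The two mixture laws are therefore at distance $N\cdot o(D/p_1)=o(1)$.

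It remains to check the parameter classes. All variances equal one, and every target has at most one nuisance neighbour. The moves act on disjoint variables and change the precision matrix by $o(1)$ in norm, so $\|\Omega\|\le M$.

Under prior 0, (2.1) holds and all degrees are bounded. Under prior 1, all degrees are at most $2d=o(s)$. With probability tending to one, there are also at least $N/3$ signal moves. These give at least $cp_1d\ge q^{1-\beta}$ entries of modulus at least $\theta$, so $\Omega\in\mathcal U(\beta,r)$. Hence every test has risk at least $1-o(1)$. ∎

## Appendix B: Proofs for the tests

### B.1 Proof of Lemma 2

Write $\Omega_j$ for the $j$th column of $\Omega$. For an observation $X$, all coordinates of $X$ and $\Omega X$ have variance at most $M$. By Bernstein's inequality, with probability tending to one, all entries of
$$\widehat\Sigma-\Sigma,\qquad\widehat\Sigma\Omega-I,\qquad\Omega\widehat\Sigma\Omega-\Omega$$
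have modulus at most $\lambda$. We work on this event, where $\Omega_j$ is feasible in (4.1).

For any feasible $w$, put $E=w-\Omega_j$ and $x=\|E\|_1$. Then
$$\|\Sigma E\|_\infty\le\lambda(2+x),\qquad\|E\|^2/M\le E^{\mathrm T}\Sigma E\le\lambda x(2+x). \tag{B.1}$$
Suppose also that $\|w\|_1\le\|\Omega_j\|_1$. For a set $S$ with $|S|\le2s$, let $\alpha=\sum_{i\notin S}|\omega_{ij}|$. Then $x\le2\|E_S\|_1+2\alpha$, so $x^2\le8M|S|\lambda x(2+x)+8\alpha^2$. Since $s\lambda\to0$,
$$x\le32M|S|\lambda+4\alpha. \tag{B.2}$$

Taking $S$ to be the support of $\Omega_j$ shows that the columns of $\widehat E=\widehat\Omega-\Omega$ have $\ell_1$ norm $O(s\lambda)$. The identity
$$\widetilde\Omega-\Omega=(\Omega-\Omega\widehat\Sigma\Omega)+\widehat E^{\mathrm T}(I-\widehat\Sigma\Omega)+(I-\Omega\widehat\Sigma)\widehat E-\widehat E^{\mathrm T}\widehat\Sigma\widehat E$$
then yields
$$\max_{i,j}|\widetilde\omega_{ij}-\omega_{ij}|\le\lambda+Cs\lambda^2\le2\lambda. \tag{B.3}$$

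Now let $S$ consist of a target $j$ and its nuisance neighbours, so that $|S|\le2s_0$ and $\alpha=a_j/\sqrt n$. Under $H_0$, the vector $\Omega_j$ is feasible for both programs. By (B.2), both $w_j$ and $\widehat w_j$ are within $64Ms_0\lambda$ of it. Together with (B.3), this shows that Step 1 does not reject.

Under either hypothesis, suppose that Step 1 does not reject. Then $|\omega_{ij}|\le4\lambda$ for distinct targets, and so $t_j\le5sL$. By (B.1), (B.2) and the last check in Step 1, the error $E_j=w_j-\Omega_j$ satisfies
$$\|E_j\|_1\le Ct_j/\sqrt n=o(1),\qquad\|\Sigma E_j\|_\infty\le3\lambda,\qquad E_j^{\mathrm T}\Sigma E_j\le CLt_j/n. \tag{B.4}$$

(i) Let $\Theta$ be the target block of $\Omega$. The conditional covariance is $c_{ij}=w_{ii}w_{jj}(\Theta^{-1})_{ij}$, where $w_{jj}=\omega_{jj}+o(1)$ is the $j$th coordinate of $w_j$. The diagonal of $\Theta$ lies in $[1/M,M]$, and its absolute off-diagonal row sums are $o(1)$. Its principal submatrices and their inverses therefore have bounded norms on every $\ell_b$. The claims follow from
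$$(\Theta^{-1})_{-j,j}=-(\Theta^{-1})_{jj}\,(\Theta_{-j,-j})^{-1}\Theta_{-j,j}.$$

(ii) The vector $\mathbb X\Omega_j$ is independent of $Z$, so $v_j=\mathbb E(\mathbb XE_j\mid Z)$. Given the first half, the rows of $(v_j,Z_l)$ are independent centred Gaussian pairs. Their covariance is $(\Sigma E_j)_l$, and their variances are at most $E_j^{\mathrm T}\Sigma E_j$ and $M$. Apply (B.4), Bernstein's inequality and a union bound.

(iii) Under $H_0$, we have $b_{lj}=\sqrt n(E_{lj}-E_{jj}\omega_{lj}/\omega_{jj})$. By (B.4), $\|E_j\|_1\le Cs_0\lambda$ and $|E_{jj}|\le\|E_j\|\le C\sqrt{s_0}\lambda$. Also $\sum_{l\in\mathcal A_2}|\omega_{lj}|\le M\sqrt{s_0}$. Hence $\sum_l|b_{lj}|\le Cs_0L\le s_0L^2$. ∎

### B.2 Proofs of Theorems 2 and 3

Fix $J$ and $m=2J$. Condition on the first half and $Z$, within the event of Lemma 2, and suppose that Step 1 has not rejected. All bounds below are uniform over the conditioning and over $\mathcal G$. Put
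$$Y_j=\psi(R_j)-\psi(v_j),\qquad Y=\sum_jY_j,\qquad U=\sum_{i\ne j}\langle Y_i,Y_j\rangle,\qquad\mathcal S=\sum_{i\ne j\in\mathcal A_1}(\sqrt n\,\omega_{ij})^m .$$
Each $Y_j$ is centred, by (4.2).

We use three standard facts. First, the Gaussian Poincaré inequality and Lemma 2(i) give
$$\operatorname{Var}f\le C\sum_j\mathbb E\|\nabla_{\eta_j}f\|^2. \tag{B.5}$$
Second, if $f(x)=\langle B,x^{\otimes m}\rangle$, then $\langle B,\psi(x)\rangle$ is the harmonic part of $f$ (Dai & Xu, 2013, Chapter 1):
$$\langle B,\psi(x)\rangle=\sum_{l=0}^{J}\frac{(-1)^l\|x\|^{2l}\Delta^lf(x)}{2^l\,l!\prod_{i=1}^l(n+2m-2-2i)}. \tag{B.6}$$
Third, derivatives of a harmonic polynomial $f$ are harmonic. The Hermite expansion therefore gives
$$\operatorname{Cov}\{f(R_i),f(R_j)\}=\sum_{a\ge1}\frac{c_{ij}^a}{a!}\langle\nabla^af(v_i),\nabla^af(v_j)\rangle. \tag{B.7}$$

**Linear terms.** For a unit tensor $A\in\mathcal H$, let $f_A(x)=\langle A,x^{\otimes m}\rangle$. Then $\|\nabla^af_A(v)\|\le m!\|v\|^{m-a}$. Applying (B.7) to $f_A$ and its partial derivatives shows that
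$$\operatorname{Var}f_A(R_j)+\mathbb E\|\nabla f_A(R_j)\|^2\le C(1+\|v_j\|)^{2m-2}.$$
Since $\|v_j\|^2\le\sqrt n$, (B.5) gives, for each fixed unit $A$,
$$\mathbb E\langle Y,A\rangle^2\le Cp_1n^J. \tag{B.8}$$
The same variance bound shows that $2\langle Y_j,\psi(v_j)\rangle+\|\psi(v_j)\|^2$ has $L^1$ norm at most $Cn^J$. Consequently,
$$\|Y\|^2-\sum_j\|\psi(R_j)\|^2=U+O_P(p_1n^J). \tag{B.9}$$

Next take $B=z_{l_1}\otimes\cdots\otimes z_{l_m}$. By (B.6), $\langle B,\psi(x)\rangle$ is a polynomial of degree at most $m$, with bounded coefficients, in $\|x\|^2/n$ and the $\langle x,z_{l_a}\rangle$. By Lemma 2(ii), its gradient at $R_j$ has $L^2$ norm at most $CL^m$. Thus $\operatorname{Var}\langle Y,B\rangle\le Cp_1L^{2m}$.

A Gaussian polynomial of degree $m$ satisfies $\|f\|_{L^b}\le b^{m/2}\|f\|_{L^2}$ for $b\ge2$. Take $b=\log p$ and maximize over the at most $p^m$ choices of $B$. This gives
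$$\sup_{K\in\mathcal K}|\langle Y,K\rangle|=O_P(p_1^{3/2}s_0^mL^{4m}). \tag{B.10}$$

**Variance of $U$.** By (B.6),
$$\langle\psi(x),\psi(y)\rangle=n^Jg\big(\langle x,y\rangle/\sqrt n,\ \|x\|^2/n,\ \|y\|^2/n\big),$$
where $g$ is a polynomial with bounded degree and coefficients. Let $\dot\psi$ be the Jacobian of $\psi$. Differentiating once in $x$ and once in $y$ expresses $n^{-J}\dot\psi(x)^{\mathrm T}\dot\psi(y)$ as a combination of
$$I/\sqrt n,\quad yx^{\mathrm T}/n,\quad xx^{\mathrm T}/n^{3/2},\quad yy^{\mathrm T}/n^{3/2},\quad xy^{\mathrm T}/n^2,$$
whose coefficients are fixed multiples of derivatives of $g$. Hence
$$\|\dot\psi(x)^{\mathrm T}\dot\psi(y)\|_F\le Cn^J\Big(1+\frac{|\langle x,y\rangle|}{\sqrt n}+\frac{\|x\|^2+\|y\|^2}{n}\Big)^{C}. \tag{B.11}$$

We have $\nabla_{\eta_i}U=2\dot\psi(R_i)^{\mathrm T}\sum_{j\ne i}Y_j$. Fix $i$, and for $j\ne i$ set
$$R_j'=R_j-(c_{ij}/c_{ii})\eta_i,\qquad Y_j'=\psi(R_j')-\psi(v_j).$$
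The $Y'_j$ are centred and jointly independent of $R_i$. The row covariance of $(R_j')$ still has bounded norm. Apply the Poincaré inequality to each coordinate, given $R_i$, and then use (B.11):
$$\mathbb E\Big\|\dot\psi(R_i)^{\mathrm T}\sum_{j\ne i}Y_j'\Big\|^2\le C\sum_{j\ne i}\mathbb E\|\dot\psi(R_i)^{\mathrm T}\dot\psi(R'_j)\|_F^2\le Cp_1n^{2J}.$$
The last step uses independence and $|\langle v_i,v_j\rangle|\le\sqrt n$.

For the remainder, integrate (B.11) along the segment from $R_j'$ to $R_j$. Since $|c_{ij}|\le C\lambda$,
$$\big\{\mathbb E\|\dot\psi(R_i)^{\mathrm T}(Y_j-Y_j')\|^2\big\}^{1/2}\le Cn^JL^C\sqrt n\,|c_{ij}|.$$
The sum over $j$ is zero under $H_0$. In general it is at most $Cn^JsL^C$, which is $o(n^J\sqrt{p_1})$ when $\kappa\ge1/2$. In both cases (B.5) gives
$$\operatorname{Var}U\le Cp_1^2n^{2J}. \tag{B.12}$$

**Size.** Under $H_0$, the $Y_j$ are independent, so $\mathbb EU=0$. Also $\sum_j\psi(v_j)\in\mathcal K$. By (B.9) and (B.12),
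$$\mathcal T_J\le\|Y\|^2-\sum_j\|\psi(R_j)\|^2=O_P(p_1n^J).$$
Only finitely many values of $J$ are used, and Theorem 2 follows.

**Mean of $U$.** From now on let $\kappa\ge1/2$. Sum (B.7) over $f=f_A$, with $A$ ranging through an orthonormal basis of $\mathcal H$. The term $a=m$ equals
$$m!\dim(\mathcal H)\,c_{ij}^m=\{1+o(1)\}n^mc_{ij}^m .$$
For the other terms, Bessel's inequality gives $\sum_A\|\nabla^af_A(v)\|^2\le Cn^a\|v\|^{2(m-a)}$.

Put $\mu_{ij}=\sqrt n|c_{ij}|$ and $u_{ij}=\|v_i\|\|v_j\|/\sqrt n$. Since $m$ is even, Young's inequality yields
$$n^{-J}\mathbb E\langle Y_i,Y_j\rangle\ge\tfrac34\mu_{ij}^m-C\sum_{a=1}^{m-1}\mu_{ij}^au_{ij}^{m-a}\ge\tfrac12\mu_{ij}^m-C\mu_{ij}u_{ij}^{m-1}.$$
By Lemma 2,
$$\sum_{i\ne j}\mu_{ij}^m\asymp\mathcal S,\qquad\sum_{j\ne i}\mu_{ij}\le Ct_i,\qquad u_{ij}\le CL(t_i+t_j)/\sqrt n .$$
Hölder's inequality gives $\sum_ia_i^m\le s^{m-1}\mathcal S$. Therefore
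$$\sum_{i\ne j}\mu_{ij}u_{ij}^{m-1}\le C\lambda^{m-1}\sum_it_i^m\le C(s\lambda)^{m-1}\mathcal S+Cp_1\sqrt n\,(s_0^2/n)^JL^{2m}.$$
As $s\lambda\to0$ and $n\lesssim p_1$, we conclude that
$$n^{-J}\mathbb EU\ge c\,\mathcal S-Cp_1^{3/2}(s_0^2/n)^JL^{2m}. \tag{B.13}$$

**Power.** Under the alternative, $\overline S=\sum_j\psi(v_j)$ need not lie in $\mathcal K$. Let $K^*$ be its nearest point in $\mathcal K$. Write $\overline S-K^*=\varrho A$, where $\varrho\ge0$ and $A$ is a unit tensor. These quantities are fixed under our conditioning. For every $K\in\mathcal K$,
$$\begin{aligned}\|Y+\overline S-K\|^2&\ge\|Y\|^2+2\langle Y,K^*-K\rangle+2\varrho\langle Y,A\rangle+\varrho^2\\&\ge\|Y\|^2-4\sup_{K'\in\mathcal K}|\langle Y,K'\rangle|-\langle Y,A\rangle^2 .\end{aligned}$$
Combining this with (B.8)–(B.10), (B.12) and (B.13) gives
$$\frac{\mathcal T_J}{p_1n^J}\ge\frac{c\,\mathcal S}{p_1}-O_P\big\{1+n^{\kappa-J(1-2\nu_0)}L^{4m}\big\}.$$
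On $\mathcal U(\beta,r)$ we have $\mathcal S/p_1\ge cn^{\delta-Jr}$. The maximum in (3.1) is attained at some $J\le\lceil\kappa/(1-2\nu_0)\rceil$. For this $J$, the assumption on $r$ says that
$$\delta-Jr>\{\kappa-J(1-2\nu_0)\}_+ .$$
Hence $\mathcal T_J>p_1n^JL$ with probability tending to one. This proves Theorem 3. ∎

### B.3 Proof of Proposition 1

If $r>\delta$, then $J=1$ in Appendix A and no nuisance moves are made. The proof there then works with $\Gamma=I$, in which case $\lambda_{\max}(\Sigma)=1+o(1)$. Thus $r$ is undetectable.

Let $r<\delta$. Obtain $\check\Omega$ by setting to zero the entries of $\widetilde\Omega$ with modulus at most $4\lambda$, and put $E=\check\Omega-\Omega$. By (B.3), $|E_{ij}|\le\min(|\omega_{ij}|,6\lambda)$.

Let $\rho$ be the Frobenius norm of the off-diagonal part of the target block of $\Omega$. Then $\|E\|\le6s\lambda$, and the target columns of $E$ have Frobenius norm at most $\rho+C\lambda\sqrt{p_1s_0}$.

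For each observation $X_a$ in the second half, let $G_a$ be the off-diagonal part of the target block of $2\check\Omega-\check\Omega X_aX_a^{\mathrm T}\check\Omega$. Given the first half, its mean $G$ is the corresponding part of $\Omega-E\Sigma E$. Since $\|\Sigma\|\le M$ and $2\nu+\nu_0<1$,
$$\|G\|_F=\{1+o(1)\}\rho+o\{(p_1/n)^{1/2}\}.$$
The covariance operator of $G_a$ has bounded norm, because $\|\check\Omega\Sigma\check\Omega\|\le C$. It acts on a space of dimension at most $p_1^2$. The average of $\langle G_a,G_{a'}\rangle$ over $a\ne a'$ therefore has mean $\|G\|_F^2$ and variance $O(\|G\|_F^2/n+p_1^2/n^2)$.

Reject when this average exceeds $Lp_1/n$. Under the null $\rho=0$, and under the alternative $\rho^2\ge c(p_1/n)n^{\delta-r}$. Chebyshev's inequality shows that the risk tends to zero. ∎
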